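# The Capacity Region of the Z-Gaussian Interference Channel with Rate-Limited Cognition in Strong Interference

Claude

*Autonomous unpublished manuscript*

*Abstract*—We consider the single-antenna Gaussian Z-interference channel in which the interfering (cognitive) transmitter learns about the primary message, before transmission, over a one-way link of rate $C$. We determine the capacity region for every strong cross gain ($b\ge1$), all powers and every $C\in[0,\infty]$. It is achieved by Gaussian codebooks, sharing of message bits and partial dirty paper coding. The converse obtains the amount of precoding from a tangent to an entropy power curve of the code, and uses a genie whose noise is coupled to the unshared part of the primary signal. For $b\ge1$ we also find the exact condition under which an unlimited link in the opposite direction is useless. Under that condition we obtain the capacity region with two-way conferencing.

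## I. INTRODUCTION

A cognitive transmitter that knows the message of a licensed (primary) user can relay that message and precode its own against it. The cognitive interference channel (CIFC) of [2] grants this knowledge in full and at no cost. In a real network it must be delivered over a link of finite rate. If the link is modeled as in Willems' conferencing [3], its rate $C$ indexes a family of channels that runs from the classical interference channel ($C=0$) to the CIFC ($C=\infty$). This paper solves the whole family for the Gaussian Z-channel of Rini, Tuninetti and Devroye [1], in which only the primary receiver suffers interference and that interference is strong.

### A. Past work

Below, $b$ is the cross gain, and $P_1$ and $P_2$ are the cognitive and primary powers.

**Inner bounds:** The standard schemes for the CIFC combine rate splitting, superposition and binning [4], [5]. Partial dirty paper coding, with a coefficient different from Costa's [6], is used in [5]. Our scheme combines these known ingredients with the message splitting of [3].

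**Outer bounds:** The usual bound in strong interference [4] involves only the input covariance. In [1] it was intersected with the capacity region of a two-antenna broadcast channel with degraded message sets. That argument lets the transmitters cooperate fully, so it cannot measure the cost of a finite $C$.

**Z-channel:** For $C=0$ and $b\ge1$ the capacity region is classical [7], [8]. For $C=\infty$ it was found for $b\le1$ in [9], [10], for $1\le b^2\le1+P_2/(1+P_1)$ in [5], [11], and for
$$b^2\ge 1+P_2+2b\sqrt{P_1P_2}\tag{1}$$
in [1, Th.3] and concurrently in [12, Cor.4]. The remaining interval of gains was left open in [1].

**Limited cognition:** With conferencing encoders, the capacity region is known when both receivers must decode both messages [13]. When the cognitive transmitter knows a part of the primary message, a portion of the boundary was found in [14] for some channels with weak interference at the primary receiver. For the Z-channel with conferencing, Bagheri, Motahari and Khandani [15] determined the region to within 1.5 bits per user with one link and 1.71 bits with two. Wang and Tse [16] obtained a gap of 6.5 bits for the general Gaussian interference channel. We know of no published exact solution of the strong Z-channel for general $C$.

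### B. Contributions and Paper Organization

All results assume $b\ge1$ and hold for all powers.

1) We derive a new outer bound (Th.2) and show that it is the capacity region for every $C\in[0,\infty]$ (Th.3). The endpoint $C=\infty$ includes the interval left open in [1].

2) For each $C$, we find the necessary and sufficient condition for an unlimited reverse link to leave the region unchanged (Th.4). Under this condition we obtain the capacity region for two-way interactive conferencing. At $C=0$ the condition is Carleial's very strong interference condition [17], and at $C=\infty$ it is (1).

Section II gives the model and the known inequalities we use. Section III proves the outer bound and Section IV gives the capacity results. Section V works out an example and Section VI concludes. Two proofs are in the Appendix.

## II. CHANNEL MODEL

### A. Z-Channel with Rate-Limited Cognition

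The complex-valued channel is
$$Y_1=X_1+Z_1,\qquad Y_2=bX_1+X_2+Z_2,\tag{2}$$
with memoryless noises $Z_i\sim\mathcal{CN}(0,1)$. A phase rotation makes $b$ real and nonnegative, and we assume $b\ge1$ throughout.

The messages $W_i$ are independent and uniform on $[1:2^{nR_i}]$. Before transmission, the primary transmitter (user 2) sends the cognitive transmitter (user 1) an arbitrary function $M$ of $W_2$ that takes at most $2^{nC}$ values. The inputs $X_1^n(W_1,M)$ and $X_2^n(W_2)$ have average powers at most $P_1>0$ and $P_2>0$. Receiver $i$ must decode $W_i$ with vanishing average error probability. The capacity region is the closure of the set of achievable pairs.

Logarithms are in base 2. Two real channel uses form one complex use, so the results apply to the real channel after halving all rates, including the link rates.

### B. Two-Way Conferencing

In Th.4 the transmitters hold an interactive conference [3], of total rate $C$ from transmitter 2 to transmitter 1 and $C'$ in the reverse direction. There $M$ denotes all the conference symbols sent by transmitter 2. The input $X_1^n$ is still a function of $(W_1,M)$, but $M$ and $X_2^n$ may depend on both messages. We write $\mathcal C(C,C')$ for the capacity region, so the region of Section II-A is $\mathcal C(C,0)$.

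### C. Known Inequalities

In the converse proofs we omit the superscript $n$. For random vectors in $\mathbb C^n$ let
$$\langle X,Y\rangle=\tfrac1n\operatorname{Re}\mathbb E[X^\dagger Y],\qquad \|X\|^2=\langle X,X\rangle,\qquad \mathsf N(X|T)=\tfrac1{\pi e}2^{h(X|T)/n}.$$
The letter $Z$ denotes a $\mathcal{CN}(0,\mathbf I)$ vector independent of the other variables. Since Gaussians maximize entropy, every function $\phi$ satisfies
$$\mathsf N(X|T)\le\|X-\phi(T)\|^2.\tag{3}$$

**Costa's inequality [18]:** If $X$ and $T$ take finitely many values, then $f(s)=\mathsf N(X+\sqrt sZ\,|\,T)$ is concave on $(0,\infty)$.

The statement in [18] has no conditioning. The conditional form follows because a weighted geometric mean of positive concave functions is concave. Also $f(s)\ge s$. Hence $f(s)-s$ is concave and nonnegative on a half-line, and is therefore nondecreasing.

## III. ENTROPY-POWER-BASED OUTER BOUND

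When $C$ is finite, part of the primary signal is unknown to transmitter 1. This part need not be Gaussian, and the converse must show that it cannot combine coherently with $X_1$. We use the following lemma.

**Lemma 1. A bound on the entropy power of a sum.** *Let $T$, $M$ and $L\in\mathbb C^n$ take finitely many values, let $A\in\mathbb C^n$ be a function of $(T,M)$, and put $E=L+Z$. Let $\nu=\mathsf N(E|T,M)$, and let $d\ge0$ satisfy $\|E\|^2\le\nu+d^2$. Then for every $\kappa>1$,*
$$\mathsf N(A+E\,|\,T)\le\kappa\,\mathsf N(A+\sqrt{s_\kappa}\,Z\,|\,T),\qquad s_\kappa=\frac\nu\kappa+\frac{d^2}{\kappa-1}.\tag{4}$$

The proof is in Appendix A. It applies Sato's choice of correlated noises [19] through the transport map of Talagrand [20]. Transport inequalities were brought to the interference channel by Polyanskiy and Wu [21], and Rioul [22] used the same map to prove the entropy power inequality.

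Call $(\psi,\chi,y)$ a *triple* if $0\le\chi\le\psi\le\pi/2$ and $0\le y\le\sqrt{P_2}$. We abbreviate
$$x=\sqrt{P_1}\sin\psi,\qquad u=\sqrt{P_1}\sin\chi,\qquad\theta=\psi-\chi,\qquad\nu=1+P_2-y^2 .$$
Let $\mathcal R(C)$ be the set of nonnegative pairs that satisfy, for some triple,
$$R_1\le\log\frac{(1+P_1)\cos^2\theta}{1+u^2},\tag{5a}$$
$$R_1+R_2\le\log\frac{1+P_1}{1+u^2}+\log\left(\nu+(bu+y\cos\theta)^2\right),\tag{5b}$$
$$R_1+R_2\le\log\left(1+b^2P_1+P_2+2bxy\right),\tag{5c}$$
$$R_2\le C+\log\nu,\tag{5d}$$
$$R_1+R_2\le C+\log\left(\nu+b^2(P_1-x^2)\right).\tag{5e}$$
In the scheme of Section IV, $x$ and $y$ are the amplitudes with which the two transmitters send the shared signal, and $\theta$ is the amount of precoding.

**Theorem 2. Outer bound.** *For $b\ge1$ and $C\in[0,\infty]$, we have $\mathcal C(C,0)\subseteq\mathcal R(C)$.*

We first record an identity. For $s\ge1$, let $\gamma$ be the angle between the plane vectors $(\sqrt s\cos\chi,\sqrt{s+P_1}\sin\chi)$ and $(\sqrt{s+P_1}\cos\psi,\sqrt s\sin\psi)$. Computing their norms and inner product gives
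$$\frac{(s+P_1)\cos^2(\psi-\chi)}{s+u^2}=\left(1+\frac{P_1-x^2}{s}\right)\cos^2\gamma.\tag{6}$$
We have $\gamma=0$ at $\chi=\chi_s(\psi)$, where
$$\tan\chi_s(\psi)=\frac{s}{s+P_1}\tan\psi,\qquad\chi_s(\pi/2)=\pi/2 .$$
Both vectors lie in the first quadrant, so (6) increases as $\chi$ moves toward $\chi_s(\psi)$. In particular, the bound (5a) is largest at $\chi_1(\psi)$, where it equals $\log(1+P_1-x^2)$. The angle $\chi_s(\psi)$ corresponds to Costa's precoder for noise power $s$.

*Proof of Theorem 2:* Fix any pair of encoders and put $r_i=\frac1nI(W_i;Y_i)$. The set $\mathcal R(C)$ is compact, and lowering a rate keeps a nonnegative pair in it. By Fano's inequality it therefore suffices to prove $(r_1,r_2)\in\mathcal R(C)$. In this proof, (5) is always evaluated at $(r_1,r_2)$.

**Step 1: A triple that satisfies all bounds except possibly (5b).** Let
$$x_0=\|\mathbb E[X_1|M]\|,\qquad y_0=\|\mathbb E[X_2|M]\|,\qquad \rho=\langle X_1,X_2\rangle .$$
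The inputs are independent given $M$, so $\rho\le x_0y_0$. Define $y\ge0$ by
$$\nu=1+P_2-y^2=\mathsf N(X_2+Z_2|M)=\mathsf N(Y_2|W_1,M).$$
We have $\nu\ge1$, and (3) gives $\nu\le1+P_2-y_0^2$. Thus $y_0\le y\le\sqrt{P_2}$.

Since $W_1$ is independent of $M$, (3) gives, for every $s>0$,
$$I(W_1;X_1+\sqrt sZ)\le I(W_1;X_1+\sqrt sZ\,|\,M)\le n\log\left(1+\frac{P_1-x_0^2}{s}\right).\tag{7}$$
Since $nr_2\le I(W_2;Y_2|W_1)$ and $H(M)\le nC$,
$$2^{r_2}\le\mathsf N(Y_2|W_1)\le2^C\nu.\tag{8}$$
Given $W_2$, the output $Y_1$ is a degraded version of $Y_2$, because $b\ge1$. Hence $nr_1\le I(W_1;Y_1|W_2)\le I(W_1;Y_2|W_2)$, and so $2^{r_1+r_2}\le\mathsf N(Y_2)\le2^C\mathsf N(Y_2|M)$. By (3),
$$2^{r_1+r_2}\le1+b^2P_1+P_2+2b\rho,\tag{9}$$
$$2^{r_1+r_2}\le2^C\left(1+P_2-y_0^2+b^2(P_1-x_0^2)\right).\tag{10}$$
Write $x_0=\sqrt{P_1}\sin\psi_0$. By (7) at $s=1$ and (8)–(10), the triple $(\psi_0,\chi_1(\psi_0),y_0)$ satisfies (5a), (5c), (5d) and (5e).

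**Step 2: A tangent line.** Put $x=\max(\rho,0)/y$ if $y>0$, and $x=0$ otherwise. Then $x\le x_0$ and $\rho\le xy$, with $\rho=xy$ whenever $x>0$. Write $x=\sqrt{P_1}\sin\psi$. Let
$$f(s)=\mathsf N(X_1+\sqrt sZ|W_1),\qquad g(s)=\mathsf N(X_1+\sqrt sZ),\qquad k=\frac{1+P_1}{g(1)}\ge1 .$$
By Costa's inequality, $kf$ has a supporting line $\alpha+\beta s$ at $s=1$. Since $kf(s)\ge s$ for all $s>0$, we have $\alpha\ge0$ and $\beta\ge1$. Since $f(1)\le g(1)$, we have $\alpha+\beta\le1+P_1$.

We may therefore write $\alpha=\beta u^2$ with $u=\sqrt{P_1}\sin\chi$ and $\chi\in[0,\pi/2]$. At this stage $\chi$ may exceed $\psi$. We obtain
$$f(s)\le kf(s)\le\beta(u^2+s)\quad\text{for all }s>0,\tag{11}$$
$$2^{r_1}=\frac{g(1)}{f(1)}=\frac{1+P_1}{\beta(1+u^2)}.\tag{12}$$
For $s\ge1$, the monotonicity of $g(s)-s$ gives $kg(s)\ge s+P_1$. The left side of (7) equals $n\log(g(s)/f(s))$. Therefore
$$\frac{s+P_1}{\beta(s+u^2)}\le1+\frac{P_1-x^2}{s}\quad\text{for all }s\ge1.\tag{13}$$

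**Step 3: The same line bounds the primary rate.** For $c\ge0$, apply Lemma 1 with
$$T=W_1,\quad A=(b+c)X_1,\quad E=X_2-cX_1+Z_2,\quad d^2=y^2-2c\rho+c^2P_1 .$$
Here $A+E=Y_2$. Because $X_1$ is a function of $(W_1,M)$, we have $\mathsf N(E|W_1,M)=\nu$. Moreover $\nu\le\|E\|^2\le\nu+d^2$. By (4), (11) and scaling,
$$2^{r_2}\le\mathsf N(Y_2|W_1)\le\inf_{\kappa>1}\kappa\beta\left((b+c)^2u^2+s_\kappa\right)=\beta\left(\nu+(bu+cu+d)^2\right).\tag{14}$$
The equality uses $\inf_{\kappa>1}\left(\kappa t^2+\frac{\kappa}{\kappa-1}d^2\right)=(t+d)^2$ for $t,d\ge0$.

If $\chi\ge\psi$, take $c=0$, so that $d=y$. If $\chi<\psi$, then $\rho=xy$, and we take
$$c=\frac{y\sin(\psi-\chi)}{\sqrt{P_1}\cos\chi}.$$
This gives $d=y\cos\psi/\cos\chi$ and $cu+d=y\cos(\psi-\chi)$. In both cases, multiplying (12) by (14) cancels $\beta$:
$$2^{r_1+r_2}\le\frac{1+P_1}{1+u^2}\left(\nu+\left(bu+y\cos([\psi-\chi]^+)\right)^2\right).\tag{15}$$

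**Step 4: A triple that satisfies all bounds except possibly (5e).** Each triple below has first angle at least $\psi$ and third entry $y$. It thus satisfies (5c) and (5d), by (9) and (8). It remains to check (5a) and (5b).

*Case 1: $\chi\ge\psi$.* Take $(\chi,\chi,y)$. Then (5a) follows from (12) and $\beta\ge1$, and (5b) is (15).

*Case 2: $\chi_1(\psi)<\chi<\psi$.* Take $(\psi,\chi,y)$, for which (5b) is (15). Here $0<\psi<\pi/2$, so $\chi=\chi_s(\psi)$ for some $s>1$. At this $s$, (6) and (13) give $1/\beta\le\cos^2(\psi-\chi)$. Now (12) gives (5a).

*Case 3: $\chi<\psi$ and $\chi\le\chi_1(\psi)$.* Take $(\psi,\chi_1(\psi),y)$. Then (5a) follows from (7) at $s=1$ and $x\le x_0$. For (5b), put $k_1=b\sqrt{P_1}+y\sin\psi$, $k_2=y\cos\psi$ and
$$\Gamma(z)=(1+P_1)\left(\nu+(k_1\sqrt z+k_2\sqrt{1-z})^2\right)-2^{r_1+r_2}(1+P_1z).$$
A triple $(\psi,\chi',y)$ satisfies (5b) exactly when $\Gamma(\sin^2\chi')\ge0$. The function $\Gamma$ is concave on $[0,1]$, because $k_1k_2\ge0$. By (15), $\Gamma(\sin^2\chi)\ge0$.

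Let $z^*=k_1^2/(k_1^2+k_2^2)$, so that $z^*\ge\sin^2\psi$. By (9),
$$\nu+k_1^2+k_2^2=1+b^2P_1+P_2+2bxy\ge2^{r_1+r_2},$$
and hence $\Gamma(z^*)\ge0$. Since $\sin^2\chi_1(\psi)$ lies between $\sin^2\chi$ and $z^*$, concavity gives (5b).

**Step 5: One triple for all five bounds.** The letters $\psi,\chi,y$ and their abbreviations now refer to a variable triple. Let $\Omega$ be the set of triples that satisfy (5a), (5c) and (5d).

The set $\Omega$ is connected. Indeed, by (6), any of its points can be moved within $\Omega$ to the surface $\chi=\chi_1(\psi)$ by changing $\chi$ alone. This surface is continuously parametrized by $(x,y)$. On it, the three conditions are an upper bound on $x$, a lower bound on $xy$ and an upper bound on $y$. These define a convex subset of the nonnegative quadrant.

Next, every point of $\Omega$ satisfies (5b) or (5e). Put $p=P_1-x^2$ and suppose that (5e) fails. Together with (5d), this gives $2^{r_1}>1+b^2p/\nu$. The argument of the logarithm in (5c) equals $\nu+b^2p+(bx+y)^2$, so
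$$2^{r_2}<\nu+\frac{(bx+y)^2}{1+b^2p/\nu}.$$
Let $m=bu+y\cos\theta$. From $u=x\cos\theta-\sqrt p\sin\theta$ and the Cauchy–Schwarz inequality,
$$(bx+y)^2\cos^2\theta=(m+b\sqrt p\sin\theta)^2\le(m^2+\nu\sin^2\theta)(1+b^2p/\nu).$$
Hence $2^{r_2}\cos^2\theta\le\nu+m^2$. Combined with (5a), this gives (5b).

Thus the two closed subsets of $\Omega$ defined by (5b) and by (5e) cover $\Omega$. They are nonempty by Steps 4 and 1. Since $\Omega$ is connected, they intersect, and $(r_1,r_2)\in\mathcal R(C)$. ∎

## IV. NEW CAPACITY RESULTS

**Theorem 3. Capacity with rate-limited cognition.** *For all $b\ge1$, $P_1,P_2>0$ and $C\in[0,\infty]$,*
$$\mathcal C(C,0)=\mathcal R(C).$$

*Proof:* By Theorem 2, only achievability remains. Fix a triple and a nonnegative pair that satisfies (5). By (5a), $\cos\theta>0$. Let $V,G,D$ be independent $\mathcal{CN}(0,1)$ variables, and set
$$X_1=xV+\sqrt{P_1-x^2}\,G,\qquad X_2=yV+\sqrt{P_2-y^2}\,D,\qquad U=V\sin\theta+G\cos\theta .$$
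Then $X_1$ is a function of $(U,V)$. Given $U$, the remaining parts of $X_1$ and $V$ are $uU'$ and $U'\cos\theta$, where $U'=V\cos\theta-G\sin\theta$. Also $I(U;V)=-\log\cos^2\theta$. Define
$$I_1=I(U;Y_1)-I(U;V),\qquad I_2=I(V,D;U,Y_2)=\log\frac{\nu+(bu+y\cos\theta)^2}{\cos^2\theta}.$$
The right sides of (5a)–(5e) are, in order,
$$I_1,\quad I_1+I_2,\quad I(U,V,D;Y_2),\quad C+I(D;Y_2|U,V),\quad C+I(U,D;Y_2|V).$$

*Rate splitting:* Write $W_2=(W_c,W_s,W_p)$, with rates
$$R_c=[R_2-I_2]^+,\qquad R_p=[R_2-C]^+,\qquad R_s=R_2-R_c-R_p .$$
By (5d), $R_p\le\log\nu\le I_2$, so $R_s=\min(R_2,I_2)-R_p\ge0$. The link carries $(W_c,W_s)$, whose rate is $\min(R_2,C)$.

*Encoding:* Draw independent i.i.d. codewords $V^n(w_c,w_s)$, $D^n(w_c,w_s,w_p)$ and $U^n(w_1,w_c,l)$, where the rate of $l$ is slightly above $I(U;V)$. Transmitter 1 chooses $l$ so that $(U^n,V^n)$ is jointly typical. The covering lemma ensures that it can do so with high probability. Both inputs are formed symbol by symbol.

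*Decoding:* Receiver 1 decodes $U^n$, which succeeds if $R_1+R_c<I_1$. Receiver 2 looks for the unique $w_2$ such that $(U^n,V^n,D^n,Y_2^n)$ is jointly typical for some $(w_1,l)$. A wrong $w_2$ always has a wrong $D^n$, so there are four types of error. After the rate of $l$ is cancelled, the packing conditions are as follows.

| Wrong codewords | Condition |
|---|---|
| $D$ | $R_p<I(D;Y_2\mid U,V)$ |
| $U,D$ | $R_1+R_p<I(U,D;Y_2\mid V)$ |
| $V,D$ | $R_s+R_p<I_2$ |
| $U,V,D$ | $R_1+R_2<I(U,V,D;Y_2)$ |

Here we use the standard covering, packing and discretization arguments [23]. The dependence of the chosen index $l$ on the codebook is handled as in [24].

In non-strict form, the condition at receiver 1 follows from (5a) and (5b). The first two types of error arise only if $R_p>0$, and their conditions are then (5d) and (5e). The third condition holds by the choice of $R_c$, and the fourth is (5c). Reducing every positive rate and the codebook powers by arbitrarily small amounts completes the proof. ∎

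**Remark:** The converse allows $M$ to be any function of $W_2$, such as a hash or a quantized codeword. The scheme uses only message bits and needs no time sharing. Theorem 3 therefore also solves the partially cognitive model of [14] on the strong Z-channel. If transmitter 1 knows a part of the primary message of rate $R_0$, and the rest has rate $R_p$, then $(R_0,R_1,R_p)$ is in the capacity region if and only if $(R_1,R_0+R_p)\in\mathcal R(R_0)$.

**Remark:** For $C=0$, the triple $(0,0,0)$ gives the region of [7], [8]. For $C=\infty$ we may take $M=W_2$, which gives $y=\sqrt{P_2}$ in Step 4. The capacity region of the Z-Gaussian CIFC for every $b\ge1$ is thus given by (5a)–(5c) with $y=\sqrt{P_2}$.

In [1], one-way cognition meets a bound derived from full cooperation. We now determine, for every $C$, when the second direction of cooperation adds nothing. Put $Q(x,y)=1+P_2+b^2x^2+2bxy$ and
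$$\mathcal D=\left\{(x,y)\in[0,\sqrt{P_1}]\times[0,\sqrt{P_2}]:\ Q(x,y)\le2^C(1+P_2-y^2)\right\}.\tag{16}$$
Let $\mathcal S$ be the union over $(x,y)\in\mathcal D$ of the rectangles
$$0\le R_1\le\log\frac{1+P_1}{1+x^2},\qquad 0\le R_2\le\log Q(x,y).\tag{17}$$

**Theorem 4. Capacity with two-way conferencing in very strong interference.** *Let $b\ge1$ and $C\in[0,\infty]$. Then $\mathcal C(C,\infty)=\mathcal C(C,0)$ if and only if*
$$b^2\ge1+P_2+2b\max_{(x,y)\in\mathcal D}xy .\tag{18}$$
*When (18) holds, $\mathcal C(C,C')=\mathcal S$ for every $C'\in[0,\infty]$.*

The proof is in Appendix B.

**Remark:** Condition (18) is $b^2\ge1+P_2$ at $C=0$ and is (1) at $C=\infty$. Condition (1) implies (18) for every $C$. So does
$$b^2\ge2^{C/2}(1+P_2),$$
whatever the value of $P_1$. Indeed, the inequality in (16) reads $b^2x^2+2bxy+2^Cy^2\le(2^C-1)(1+P_2)$, and its left side is at least $2bxy(1+2^{C/2})$.

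## V. NUMERICAL EXAMPLE

Let $P_1=P_2=3$, $b=2$ and $R_1=1$. Without cognition, the largest primary rate is $R_2=\log4$.

Without precoding, that is with $\chi=\psi$, (5a) forces $x\le1$. Then (5c) and (5d) give $2^{R_2}\le\min\{8+2y,\ 2^C(4-y^2)\}$. Substituting $\psi=50^\circ$ and $\chi=30^\circ$ in (5) gives larger rates.

| $C$ | $2^{R_2}$ without precoding | An achievable $2^{R_2}$ with partial precoding |
|---|---|---|
| $2$ | less than $10.38$ | $10.9$, with $y=1.1$ |
| $\infty$ | less than $11.47$ | $12.5$, with $y=\sqrt3$ |

Precoding is thus needed although receiver 1 does not hear transmitter 2: the cognitive transmitter precodes against the signal that it relays. In this example $b^2=1+P_2$. The second row therefore shows that superposition coding is not optimal for all $b^2\ge1+P_2$, contrary to the statement in the preprint [12, Th.3]. The result under (1) is unaffected.

## VI. CONCLUSION

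We determined the capacity region of the strong Gaussian Z-interference channel for every rate of cognition, and found exactly when a reverse link is useless. The converse works directly with the $n$-letter code: one tangent to the entropy power curve of the cognitive signal controls the rates at both receivers. The results do not give the capacity region for weak interference, for interference at both receivers, or with a reverse link when (18) fails.

## APPENDIX

### A. Proof of Lemma 1

Identify $\mathbb C^n$ with $\mathbb R^{2n}$. Given $(T,M)=(t,m)$, the law of $E$ is a finite Gaussian mixture, which has a smooth positive density. Let $\Phi_{t,m}$ be the Knothe map from $\mathcal{CN}(0,\mathbf I)$ to this law, obtained by matching successive conditional distribution functions. It is a smooth bijection whose Jacobian is triangular with positive diagonal.

Write $\Phi=\Phi_{T,M}$ and $G=\Phi^{-1}(E)$. Then $G\sim\mathcal{CN}(0,\mathbf I)$ is independent of $(T,M)$, and a change of variables gives
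$$\mathbb E\log\det\nabla\Phi(G)=h(E|T,M)-h(G)=n\log\nu .$$
The real coordinates of $G$ have variance $1/2$. Gaussian integration by parts applies, since $\Phi_i$ is square integrable and increasing in the $i$-th coordinate. Together with the arithmetic–geometric mean inequality and Jensen's inequality, it gives
$$\langle E,G\rangle=\frac1{2n}\mathbb E\operatorname{tr}\nabla\Phi(G)\ge\mathbb E\left[(\det\nabla\Phi(G))^{1/(2n)}\right]\ge\sqrt\nu .\tag{19}$$

Let $G'\sim\mathcal{CN}(0,\mathbf I)$ be independent of everything else. Put $v=s_\kappa-\nu/\kappa^2>0$ and
$$Y=A+E,\qquad J=A+\frac{\sqrt\nu}{\kappa}G+\sqrt v\,G' .$$
The pair $(J,T)$ has the same law as $(A+\sqrt{s_\kappa}Z,T)$. By (3) and (19),
$$\mathsf N(Y|J,T)\le\|Y-J\|^2\le\nu+d^2+s_\kappa-\frac{2\nu}\kappa=\kappa v,$$
where the equality uses $(\kappa-1)s_\kappa=\nu+d^2-\nu/\kappa$. The variables $(Y,T,M)$ determine $A$, $E$ and $G$, so
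$$\mathsf N(J|Y,T)\ge\mathsf N(J|Y,T,M)=v .$$
Finally, $h(Y|T)-h(J|T)=h(Y|J,T)-h(J|Y,T)\le n\log\kappa$, which is (4). ∎

### B. Proof of Theorem 4

We use the following equivalence. For $x<\sqrt{P_1}$,
$$\frac{1+P_1}{1+x^2}\,Q(x,y)\le1+b^2P_1+P_2+2bxy\iff1+P_2+2bxy\le b^2 .\tag{20}$$
To see this, subtract $Q(x,y)$ from both sides of the first inequality and divide by $P_1-x^2$. For $x=\sqrt{P_1}$, the first inequality is an equality.

**Achievability under (18).** For $(x,y)\in\mathcal D$, take $\chi=\psi$ with $x=\sqrt{P_1}\sin\psi$. The rectangle (17) satisfies (5a) and (5b) directly, (5c) by (20), and (5d) by (16). Since $b^2\ge1+P_2\ge\nu$, we also have $2^{R_1}\le1+b^2(P_1-x^2)/\nu$. Together with (5d), this gives (5e). Thus $\mathcal S\subseteq\mathcal C(C,0)$.

**Converse under (18).** Fix a code with any $C'$ and let $r_i=\frac1nI(W_i;Y_i)$. Define $x\in[0,\sqrt{P_1}]$ and $y\in[0,\sqrt{P_2}]$ by
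$$1+x^2=\mathsf N(Y_1|W_1),\qquad\nu=1+P_2-y^2=\mathsf N(X_2+Z_2|W_1,M).$$
Then $2^{r_1}\le(1+P_1)/(1+x^2)$, and (8) holds as before.

Suppose $(x,y)\notin\mathcal D$. Since $(0,0)\in\mathcal D$, some $t\in[0,1)$ makes the inequality in (16) an equality at $(tx,ty)$. Then $2^{r_2}\le2^C\nu\le Q(tx,ty)$, so $(r_1,r_2)$ lies in the rectangle of $(tx,ty)$.

Suppose $(x,y)\in\mathcal D$. By the monotonicity in Section II-C, $\mathsf N(bX_1+\sqrt sZ|W_1)\le b^2x^2+s$ for $0<s\le b^2$. Lemma 1 with $T=W_1$, $A=bX_1$, $L=X_2$ and $d=y$ therefore gives
$$2^{r_2}\le\kappa(b^2x^2+s_\kappa)\quad\text{whenever }s_\kappa\le b^2 .$$
If $xy>0$, take $\kappa=1+y/(bx)$. Then $s_\kappa=\nu/\kappa+bxy\le b^2$ by (18), and the bound equals $\nu+(bx+y)^2=Q(x,y)$. The same bound follows by letting $\kappa\to\infty$ if $x=0$, and $\kappa\downarrow1$ if $y=0$.

Hence $(r_1,r_2)\in\mathcal S$ in all cases. As $\mathcal S$ is compact, Fano's inequality gives $\mathcal C(C,C')\subseteq\mathcal S$.

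**Necessity of (18).** We first show that $\mathcal S\subseteq\mathcal C(C,\infty)$ always holds. Give $W_1$ to transmitter 2 and use successive dirty paper coding [6], [25] with three layers.

1. The first layer carries $W_1$ from transmitter 1 with power $P_1-x^2$. Its rate is $\log\frac{1+P_1}{1+x^2}$.
2. The second is sent with amplitudes $(x,y)$ and is precoded for receiver 2 against the first. It carries a part of $W_2$ of rate $\log(Q(x,y)/\nu)$. By (16) this rate is at most $C$, so both transmitters can form the layer.
3. The third is sent by transmitter 2 with power $P_2-y^2$ and is precoded against the other two. It carries the rest of $W_2$ at rate $\log\nu$.

This achieves (17).

Now suppose that (18) fails. We exhibit a point of $\mathcal S$ outside $\mathcal R(C)$. On the projection of $\mathcal D$ onto the $x$-axis, let $y(x)$ be the largest $y$ with $(x,y)\in\mathcal D$. This function is continuous and nonincreasing. By assumption,
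$$\Delta(x)=1+P_2+2bx\,y(x)-b^2$$
is positive somewhere.

If $\Delta(0)>0$, choose $x=0$. Otherwise, let $x_*=\inf\{x:\Delta(x)>0\}$. Then $\Delta(x_*)=0$. Also $y(x_*)>0$, since $\Delta(x)>\Delta(0)$ forces $y(x)>0$. Choose $x<\sqrt{P_1}$ close to $x_*$ with $\Delta(x)>0$ and $x\Delta(x)<b\,y(x)$.

Fix this $x$, and put $y=y(x)$ and $F(t)=Q(t,y)/(1+t^2)$. The derivative $F'(t)$ has the sign of the concave function $by+(b^2-1-P_2)t-byt^2$. If $x>0$, this function is positive at $t=0$. It is also positive at $t=x$, where it equals $by(1+x^2)-x\Delta(x)$. Hence $F(t)<F(x)$ for all $0\le t<x$.

Assume that the corner of the rectangle (17) satisfies (5) for a triple $(\psi,\chi,y')$, and put $u=\sqrt{P_1}\sin\chi$. By the maximality of $y$, either $y=\sqrt{P_2}$ or the inequality in (16) is tight. Together with (5d), this gives $y'\le y$. Then (5a) and (5b) give
$$1+u^2\le(1+x^2)\cos^2(\psi-\chi),\qquad F(x)\le\frac{Q(u,y')}{1+u^2}\le F(u).$$
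These force $u=x$ and $\psi=\chi$. Now (5c) and (20) give $\Delta(x)\le0$, a contradiction. By Theorem 2, the corner lies in $\mathcal C(C,\infty)$ but not in $\mathcal C(C,0)$. ∎
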